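# Backtracking in CONCORD: An Exponential Worst Case for ISTA with Inherited Steps, and a Counterexample for FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** CONCORD-ISTA and CONCORD-FISTA are proximal gradient methods for sparse pseudo-likelihood graphical model selection. Their published rates contain a Lipschitz constant that is exponential in the number of variables $p$, and it is natural to suspect that this is an artifact of the proof. We show that it is not. We consider the backtracking algorithms in exact arithmetic, started at the identity, on correlation matrices whose smallest eigenvalue is at least $(1-\lambda)/2$. The penalty $\lambda\in(0,1)$, the line search parameters and a sufficiently small accuracy per variable are fixed. If each line search starts from the previous step size, the worst-case iteration count of CONCORD-ISTA is $e^{\Theta(p)}$. If it starts from a constant or from the Barzilai–Borwein step, the count is $\Theta(p)$. CONCORD-FISTA can leave the domain of the objective. With inherited steps, and under either of two natural ways of continuing the run, its iteration count is unbounded for each fixed large $p$, so the published bound fails. The hard matrices are sparse and well conditioned. They are finely tuned, but the effect survives sampling: for one sparse Gaussian model and polynomially many samples, at least $C\log p$, CONCORD-ISTA with inherited steps needs exponentially many iterations in expectation.

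## 1 Introduction

### 1.1 Background

Pseudo-likelihood methods estimate a sparse partial correlation graph without assuming Gaussian data. The convex method CONCORD [2] minimizes $Q=h_1+h_2$, where

$$
h_1(\Omega)=-\sum_{i=1}^p\log\omega_{ii}+\tfrac12\operatorname{tr}(\Omega S\Omega),\qquad h_2(\Omega)=\lambda\sum_{i\ne j}|\omega_{ij}|,
$$

over the set $\mathcal D$ of symmetric matrices with positive diagonal. Throughout, $0<\lambda<1$ and $S$ is a correlation matrix, that is, positive semidefinite with unit diagonal.

Oh, Dalal, Khare and Rajaratnam [1] applied the ISTA and FISTA schemes of Beck and Teboulle [3] to this splitting. Their approach was later scaled to distributed machines [4]. The gradient of $h_1$ is not Lipschitz on $\mathcal D$. Theorem 3.1 of [1] therefore bounds the diagonal from below, by a number $a$, on the initial level set of $Q$. Theorems 3.2 and 3.3 of [1] then state rates $O(L/k)$ and $O(L/k^2)$ with $L=a^{-2}+\|S\|_2$. The number $a$ is exponentially small in $p$, yet the reported runs take at most a few hundred iterations. This paper asks how much of that gap a better analysis could close.

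### 1.2 Earlier work and contributions

Ali et al. [5] obtain a linear rate after adding a ridge penalty, again in terms of a Lipschitz constant. General results on line searches without a global Lipschitz constant [7, 8] establish convergence, but do not give the dependence on $p$. It is also well known that non-increasing steps can be conservative [9], and that extrapolated points need not lie in the domain of the objective.

The closest work is that of Lee et al. [6]. For an asymmetric relative of CONCORD, they observe that the splitting of [1] can force very small steps, and they avoid this by moving the logarithm into the proximal term. We know of no earlier lower bound on the iteration count of the algorithms of [1], and of no counterexample to its Theorem 3.3.

We determine the worst case for the three initial step rules proposed in [1]. The table gives the number of iterations needed to reach $Q-Q^*\le\varepsilon p$ from the identity, over correlation matrices with smallest eigenvalue at least $(1-\lambda)/2$. Here $\lambda$, the line search parameters and a small enough $\varepsilon$ are fixed, and $p$ is large.

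| Method | Initial step | Worst case |
|---|---|---|
| ISTA | constant | $\Theta(p)$ iterations and $\Theta(p^2)$ line search trials |
| ISTA | Barzilai–Borwein | $\Theta(p)$ iterations |
| ISTA | inherited | $e^{\Theta(p)}$ iterations |
| FISTA | constant or inherited | leaves $\mathcal D$ after three iterations |
| FISTA | inherited | unbounded at fixed $p$, if continued as in Section 4.5 |

The inherited rule is the one analyzed in [3]. It is also used by the faster FISTA variant in [1], whose ISTA experiments use the other two rules. The hard instances are easy optimization problems: with the splitting of [6] and step $1/\|S\|_2$, Theorem 3.1 of [3] solves them in $O(1/\varepsilon)$ iterations, independently of $p$.

The construction uses the fact that the line search tests a single sum over all variables. Many well-behaved pairs of variables pass the test with a total margin of order $p$. This margin lets one small unstable block send its diagonal to $e^{-\gamma p}$, and the next step size must then be of order $e^{-2\gamma p}$.

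## 2 CONCORD with backtracking

### 2.1 CONCORD-ISTA and CONCORD-FISTA

We write $\|\cdot\|$ for the Frobenius norm and $\Omega_D$ for the diagonal part of $\Omega$. The gradient of $h_1$ is
$$G(\Omega)=-\Omega_D^{-1}+\tfrac12(S\Omega+\Omega S).$$
The *trial point* $P_\tau(\Theta)$ is obtained from $\Theta-\tau G(\Theta)$ by applying the soft-thresholding map $\mathcal S_{\tau\lambda}$ to the off-diagonal entries. Both algorithms start at $\Omega^{(0)}=\Theta^{(0)}=I$ and iterate

$$
\Omega^{(k+1)}=P_{\tau_k}(\Theta^{(k)}),\qquad \Theta^{(k)}=\Omega^{(k)}+\beta_k\big(\Omega^{(k)}-\Omega^{(k-1)}\big).
$$

For ISTA, $\beta_k=0$. For FISTA, $\beta_k=(\alpha_k-1)/\alpha_{k+1}$, where $\alpha_1=1$ and $\alpha_{k+1}=(1+\sqrt{1+4\alpha_k^2})/2$. Thus $\beta_1=0$ and $0<\beta_k<1$ for $k\ge2$. Our $\Theta^{(k)}$ is the $\Theta^{(k+1)}$ of [1].

### 2.2 Choice of step size

Fix $c\in(0,1)$ and $\tau_{(0,0)}=\bar\tau\in(0,1]$. Iteration $k$ tries the steps $c^j\tau_{(k,0)}$ for $j=0,1,\dots$, and accepts the first that satisfies the sufficient descent condition

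$$
h_1(\Theta+\Delta)\le h_1(\Theta)+\langle G(\Theta),\Delta\rangle+\frac{\|\Delta\|^2}{2\tau},\qquad \Delta=P_\tau(\Theta)-\Theta .
$$

Equivalently, it accepts the first trial whose *slack*

$$
\sigma=\frac{\|\Delta\|^2}{2\tau}-\tfrac12\operatorname{tr}(\Delta S\Delta)-\sum_i\varphi\Big(1+\frac{\Delta_{ii}}{\theta_{ii}}\Big),\qquad \varphi(u)=u-1-\log u, \tag{1}
$$

is nonnegative. We set $\varphi(u)=\infty$ for $u\le0$, so trial points outside $\mathcal D$ are rejected. The three rules of [1] for $k\ge1$ are:

- **(a) Constant:** $\tau_{(k,0)}=\bar\tau$.
- **(b) Inherited:** $\tau_{(k,0)}=\tau_{k-1}$.
- **(c) Barzilai–Borwein** [11]: $\tau_{(k,0)}=\|\Delta\|^2/\langle\Delta,G(\Omega^{(k)})-G(\Omega^{(k-1)})\rangle$, where $\Delta=\Omega^{(k)}-\Omega^{(k-1)}$.

We treat ISTA with all three rules, and FISTA with (a) and (b). If an ISTA iterate does not move, it is optimal and the run ends.

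### 2.3 Iteration complexity

Let $Q^*=\min_{\mathcal D}Q$, and let $N_\varepsilon(S)$ be the first $k$ with $Q(\Omega^{(k)})-Q^*\le\varepsilon p$. For fixed $\lambda$ the initial gap is $O(p)$, by Lemma 3.1. A lower bound on $N_\varepsilon$ therefore applies already to reducing the initial gap by a constant factor.

## 3 Convergence analysis

This section proves the upper bounds for ISTA. They hold for every correlation matrix, including singular ones. Put
$$\ell=1+\log(1/\lambda),\qquad g=2\sqrt{p\ell},\qquad H(\Omega)=\tfrac12\operatorname{tr}(\Omega S\Omega)+h_2(\Omega).$$

**Lemma 3.1.** *A minimizer $\Omega^*$ exists, and $Q(I)-Q^*\le p\ell$. If $Q(\Omega)\le Q(I)$, then $H(\Omega)\le2p\ell$ and $|(S\Omega)_{ii}|\le g$ for all $i$. The distance $R=\|I-\Omega^*\|$ is at most $6p\ell/\lambda$. If $S\succeq\mu I$ with $\mu>0$, then $R^2\le p+4p\ell/\mu$.*

*Proof.* By Cauchy–Schwarz, $(S\Omega)_{ii}^2\le(\Omega S\Omega)_{ii}$. Also $\omega_{ii}\le(S\Omega)_{ii}+\sum_{j\ne i}|\omega_{ij}|$. Summing over $i$ gives $\operatorname{tr}\Omega\le p+H/\lambda$. With $h=H/p$, concavity of the logarithm yields
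$$Q(\Omega)/p\ge h-\log(1+h)-\log(1/\lambda).$$
Since $Q(I)=p/2$, the bound on the gap follows. Since $\log(1+h)\le h/2+1/2$, we get $h\le2\ell$ on the level set. Hence the level set is a compact subset of $\mathcal D$, and $(S\Omega)_{ii}^2\le 2H\le g^2$ on it.

Finally, $R\le\sqrt p+\operatorname{tr}\Omega^*+H(\Omega^*)/\lambda$, and $R^2\le p+\|\Omega^*\|^2\le p+2H(\Omega^*)/\mu$. ∎

We use Lemma 2.3 of [3], which needs only convexity and the sufficient descent condition. It states that, for every $U\in\mathcal D$,

$$
Q(\Omega^{(k+1)})-Q(U)\le\frac{\|\Omega^{(k)}-U\|^2-\|\Omega^{(k+1)}-U\|^2}{2\tau_k}. \tag{2}
$$

Write $\Delta_k=\Omega^{(k+1)}-\Omega^{(k)}$, $D_k=Q(\Omega^{(k)})-Q(\Omega^{(k+1)})$ and $T_k=\sum_{j<k}\tau_j$. Taking $U=\Omega^{(k)}$ in (2), and using (1), gives

$$
D_k\ge\frac{\|\Delta_k\|^2}{2\tau_k}\ge\sum_i\varphi\big(\omega^{(k+1)}_{ii}/\omega^{(k)}_{ii}\big). \tag{3}
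$$

In particular the objective is non-increasing. Summing (2) with weights $\tau_k$ gives

$$
Q(\Omega^{(k)})-Q(U)\le\frac{\|I-U\|^2}{2T_k}. \tag{4}
$$

We first bound the diagonal along the run.

**Theorem 3.2.** *Under rules (a) and (b), the ISTA iterates satisfy $\omega_{ii}^{(k)}\ge e^{-5p-1}/g$ for all $i$ and $k$.*

*Proof.* (i) *No iteration lowers $Q$ by more than $5p$.* Let $B=\sup_kD_k$, which is finite. Note that $Q(\Omega/2)\le Q(\Omega)+p\log2$. So (2) with $U=\Omega^{(k+1)}/2$ gives $\langle\Omega^{(k)},\Delta_k\rangle\le2\tau_kp\log2$. Together with $\|\Delta_k\|^2\le2\tau_kB$, this shows that
$$\|\Omega^{(k)}\|^2\le p+T_k(3p+2B).$$
If $T_k\ge1$, then $T_{k+1}\le2T_k$, and (4) with $U=\Omega^{(k+1)}/2$ gives
$$D_k\le p\log2+\frac{p+\|\Omega^{(k+1)}\|^2/4}{2T_k}\le\frac52p+\frac B2.$$
If $T_k<1$, then $\|\Omega^{(k+1)}\|^2\le7p+4B$, and
$$D_k\le\frac p2+\sum_i\log\omega_{ii}^{(k+1)}\le\frac p2+\frac p2\log\Big(7+\frac{4B}p\Big)\le\frac52p+\frac B2.$$
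Hence $B\le5p$.

(ii) *The diagonal.* An entry $\omega_{ii}$ decreases only if $1/\omega_{ii}<(S\Omega)_{ii}\le g$. By (3) and part (i), it is then multiplied by at least $e^{-5p-1}$. The claim follows by induction. ∎

No bound over the whole level set can match this dependence on $\lambda$. Let $p$ be odd, $\lambda\le1/e$ and $S=\mathbf 1\mathbf 1^T$. Take $\Omega$ block diagonal, with blocks $\lambda^{-1}\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and a last entry $(e\lambda)^{p-1}$. Then $Q(\Omega)\le1/2\le Q(I)$, so the constant $a$ of [1] is at most $(e\lambda)^{p-1}$.

The next proof charges short steps to a fixed decrease of the objective, an idea familiar from self-concordant minimization [10].

**Theorem 3.3.** *For every correlation matrix and every $\varepsilon>0$, ISTA satisfies*

$$
N_\varepsilon\le1+\frac{45\,\ell}{c\bar\tau}\Big(p+\frac{R^2}\varepsilon\Big)\quad\text{under (a) and (c)},\qquad N_\varepsilon\le1+\frac{10\,\ell\, e^{10p+2}}{c\bar\tau}\,\frac{R^2}{\varepsilon}\quad\text{under (b)}.
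$$

*Proof.* Let $a_k=\min\{1/(2g),\min_i\omega^{(k)}_{ii}\}$ and $\chi=c\bar\tau/5$. A trial with $\tau\le a_k^2/5$ keeps every diagonal entry above $a_k-\tau g\ge a_k/2$. Along that step the Hessian of $h_1$ is at most $4/a_k^2+p\le5/a_k^2$, so the trial is accepted. Therefore

$$
\tau_k\ge\min\{\tau_{(k,0)},\,ca_k^2/5\}. \tag{5}
$$

Under (a) and (b), Theorem 3.2 now gives

$$
\tau_k\ge\chi e^{-10p-2}/(4p\ell). \tag{6}
$$

The bound for (b) follows from (4).

Call iteration $k$ *regular* if $\tau_k\ge\chi a_k^2$. By (5), every iteration is regular under (a), and iteration $0$ is regular under (c). Under (c) and for $k\ge1$,
$$1/\tau_{(k,0)}\le p+1/(a_{k-1}a_k),$$
so iteration $k$ is regular if $a_k\le2a_{k-1}$. Otherwise the smallest diagonal entry more than doubled in iteration $k-1$, and $D_{k-1}\ge\varphi(2)>1/4$ by (3). There are thus at most $4p\ell$ irregular iterations.

Consider a regular iteration with $a_k<1/(2g)$. At the smallest diagonal entry, $|G_{ii}|\ge1/(2a_k)$. So (3) gives $D_k\ge\tau_k/(8a_k^2)\ge\chi/8$, and there are at most $8p\ell/\chi$ such iterations.

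Apart from at most $9p\ell/\chi$ iterations, we therefore have $\tau_k\ge\chi/(16p\ell)$. Now apply (4). ∎

In particular, rules (a) and (c) need only polynomially many iterations on every correlation matrix.

## 4 Lower bounds

Fix $\lambda$, $c$, $\bar\tau$ and one of the five variants. From now on, $\gamma$ and $C$ denote positive constants that depend only on these choices and may change from line to line.

Let $E_b(r)$ be the $b\times b$ matrix with unit diagonal and all other entries equal to $r$. The hard matrices are

$$
S(r)=E_b(r)\oplus E_2(-\rho)\oplus\dots\oplus E_2(-\rho).
$$

There are $m=\lfloor(p-b)/2\rfloor$ pair blocks. If $p-b$ is odd, we append a $1\times1$ block, on which the iterates stay equal to $1$. The constants $\rho$ and $b$ will not depend on $p$.

On $E_b(r)$, consider a matrix with diagonal entries $d$ and off-diagonal entries $x$. Its trial point has the same form, with

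$$
\begin{aligned}
d^+&=(1-\tau)d+\tau/d-\tau(b-1)rx,\\
x^+&=\mathcal S_{\tau\lambda}\big(x-\tau[(1+(b-2)r)x+rd]\big).
\end{aligned}\tag{7}
$$

### 4.1 The pair blocks

Let $\lambda<\rho<1$ and $\delta=\rho-\lambda$. By the optimality conditions, the minimizer for $E_2(-\rho)$ is $z^*=(d^*,x^*)$, where

$$
d^*=\frac{\sqrt{4-(4-\lambda^2)\rho^2}-\rho\lambda}{2(1-\rho^2)}>1,\qquad x^*=\rho d^*-\lambda.
$$

The *reference run* consists of iterations $0,1,2$ of the chosen variant on $E_2(-\rho)$, with one change. In iteration $0$ the slack is $\tau(1-\tau)\delta^2$, and we declare the tied trial $\tau=1$ rejected if it occurs. Call the accepted steps $t_0,t_1,t_2$ and the iterates $z_k=(d_k,x_k)$.

**Lemma 4.1.** *There is a $\rho$ with $0<\delta<(1-\lambda)/10$ such that:*

1. *All three accepted trials have positive slack.*
2. *The points $z_2$ and $z_3$ are distinct, and the line through them misses $z^*$.*
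3. *For FISTA, $d\ge1/2$ on the segment $\Gamma=\{z_3+s(z_3-z_2):0\le s\le2\}$.*

*Proof.* We show that parts 1 and 2 fail for only countably many $\rho$. There are countably many choices for the number of step reductions in each iteration. Fix one choice, and regard the resulting iterates as functions of $\rho\in(\lambda,1)$.

The steps $t_0<1$ and $t_1\le1$ are then constants. This includes rule (c), whose first quotient equals $1$. By (7),

$$
z_1=(1,t_0\delta),\qquad z_2=\big(1+t_0t_1\rho\delta,\;t_0\delta+t_1(1-t_0)\delta\big),
$$
and
$$
w:=\rho d_2-\lambda-x_2=\delta\big[(1-t_0)(1-t_1)+\rho^2t_0t_1\big]>0 .
$$

Iteration $2$ starts at $(d,x)=z_2+\beta_2(z_2-z_1)$. Here $d>1$ and $x>0$ are polynomials in $\rho$, and $d$ is not constant. Under (a) and (b), $t_2\le1$ is a constant. Under (c), we have $\beta_2=0$, and $t_2$ is a rational function of $\rho$ with values in $(0,1/(1-\rho)]$. In all cases

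$$
z_3=(d,x)+t_2\big(1/d-d+\rho x,\;\rho d-\lambda-x\big).
$$

Indeed the second coordinate of this expression is positive, because $t_2\le1$ under (a) and (b), and because $w>0$ under (c).

*Part 1.* Iteration $0$ has positive slack since $t_0<1$. In iteration $1$ or $2$, let $u$ be the ratio of the new diagonal to that of the base point. Where $u>0$, the slack is $v+2\log u$, and both $u$ and $v$ are rational functions of $\rho$.

We have $u\to1$ as $\rho\downarrow\lambda$. Also $u\not\equiv1$; in iteration $2$ this holds because $1/d$ is not a polynomial. So $u$ is not constant, and $u'/u$ has a nonzero residue in the complex plane. All residues of $v'$ vanish. Hence $v'+2u'/u$ is a nonzero rational function, and the slack has finitely many zeros.

*Part 2.* Write $z_3-z_2=(A,B)$. Again because $1/d$ is not a polynomial, $A\not\equiv0$. If part 2 fails, then $B(d^*-d_2)=A(x^*-x_2)$, that is,
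$$(B-\rho A)(d^*-d_2)=Aw.$$
Both sides are analytic on $(\lambda,1)$. If they agreed identically, then $d^*$ would be a rational function of $\rho$, since $Aw\not\equiv0$. It is not, so they agree at only countably many points.

*Part 3.* We have $1/d+\rho x\ge2-d+\rho t_0\delta\ge1-\delta$. Since $t_2\le1$, it follows that $d_3\ge1-\delta$. Also $d_2\le1+\delta$. So the first coordinate is at least $1-5\delta$ on $\Gamma$. ∎

Fix such a $\rho$, and with it the steps $t_0,t_1,t_2$.

### 4.2 The unstable block

Apply the steps $t_0,t_1,t_2$ to $E_b(r)$ without any line search, for $\lambda\le r\le r_1:=(1+\lambda)/2$. By (7), the first two iterates are $(\hat d_1,\hat x_1)=(1,-t_0(r-\lambda))$ and

$$
\begin{aligned}
\hat d_2&=1+t_0t_1(b-1)r(r-\lambda),\\
\hat x_2&=\mathcal S_{t_1\lambda}\Big(t_0(r-\lambda)\big[t_1(1+(b-2)r)-1\big]-t_1r\Big).
\end{aligned}
$$

Put $(\hat d,\hat x)=(1+\beta_2)(\hat d_2,\hat x_2)-\beta_2(\hat d_1,\hat x_1)$. The diagonal of the third iterate is the continuous function

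$$
f(r)=(1-t_2)\hat d+t_2/\hat d-t_2(b-1)r\hat x .
$$

**Lemma 4.2.** *We have $f(\lambda)=1$, and $f(r_1)\le-1$ for all large $b$. For ISTA with rule (b) and all large $b$, we also have $f'(r)<0$ at every zero of $f$.*

*Proof.* At $r=\lambda$ the iterates stay at $(1,0)$. At $r=r_1$, both $\hat d$ and $\hat x$ are positive and of order $b$. The last term of $f$ is then of order $-b^2$ and dominates.

For ISTA with rule (b), we have $\beta_2=0$ and $t_2\le1$. A zero of $f$ therefore has $\hat x_2>0$. At such a point $\hat x_2'\ge t_0t_1(b-2)\lambda-2$ and $0\le\hat d_2'\le2b$. For large $b$ this gives
$$f'\le2b-t_2(b-1)\lambda\big[t_0t_1(b-2)\lambda-2\big]<0.\qquad∎$$

Fix such a $b\ge3$. Define
$$\theta(r)=f(r)+\beta_3\big(f(r)-\hat d_2(r)\big),$$
the diagonal of the next base point. Since $f(\lambda)=\theta(\lambda)=1$, we can fix $r_0\in(\lambda,r_1)$ with $f(r_0)>1/2$ and $\theta(r_0)>0$.

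For $r\in[r_0,r_1]$, the matrix $S(r)$ has at most $b$ nonzero entries per row, and its eigenvalues lie in $[(1-\lambda)/2,\,b]$.

### 4.3 Collapse of the step size

We now show that the pair blocks control the line search. To cover sampled data, we allow perturbations. Call a correlation matrix *$\nu$-close* if it is entrywise within $\nu$ of $S(r)$ for some $r\in[r_0,r_1]$.

Suppose $S$ is $\nu$-close and $\Theta$ is block diagonal with entries bounded by $C$. Outside the blocks,

$$
|G(\Theta)_{ij}|\le bC\nu<\lambda \tag{8}
$$

for small $\nu$. Every trial point is then block diagonal and is computed block by block. The objective, the slack, and the numerator and denominator of rule (c) are all sums over blocks.

**Lemma 4.3.** *There is a $\gamma_0>0$ with the following property. For every $\zeta\in(0,1/4)$, all small $\nu$ and all large $p$, the run on a $\nu$-close matrix $S$ satisfies:*

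1. *The line search makes the same decisions as the reference run on every trial before the last trial of that run.*
2. *The matrices $\Omega^{(1)}$ and $\Omega^{(2)}$, and the point $\widehat\Omega$ of that last trial, are block diagonal. Their blocks are entrywise within $\zeta$ of the iterates in Sections 4.1 and 4.2.*
3. *Let $F(S)$ be the smallest diagonal entry in the first block of $\widehat\Omega$. If $F(S)\ge e^{-\gamma_0p}$, then $\widehat\Omega$ is accepted as $\Omega^{(3)}$.*

*The function $F$ is continuous. Under (a) and (b), the three steps equal $t_0,t_1,t_2$, and $F$ is a Lipschitz function of the first block of $S$ that does not depend on $p$.*

*Proof.* We use induction over the finitely many trials of the reference run. All limits below are as $\nu\to0$ and $p\to\infty$, uniformly in $S$.

Suppose that the decisions so far agree, and that the blocks of the iterates so far converge to those of Sections 4.1 and 4.2. The base points there have diagonal at least $1$. So the current base point has bounded entries and diagonal at least $1/2$, and (8) applies.

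Under (a) and (b), the current trial step equals the reference trial step. Under (c), it converges to it. To see this, note that the pairs contribute $m$ times a positive reference value, up to a factor $1+o(1)$, to both the numerator and the denominator. The first block contributes $O(1)$. In all cases the blocks of the trial point converge as well.

The slack of a pair is a continuous function of its correlation, its base point and the step, with values in $[-\infty,\infty)$. By (1), the slack of the first block is at most $C$. If its new diagonal entries are at least $\eta\in(0,1]$, its slack is at least $-C-b\log(1/\eta)$. There are three cases.

- *The reference slack is negative.* The total slack is at most $C-\gamma m$, so the trial is rejected.
- *The trial is $\tau=1$ in iteration $0$.* Every pair has slack exactly zero, whatever its correlation. The slack of the first block tends to $-\tfrac12b(b-1)(b-2)r(r-\lambda)^2\le-\gamma$. The trial is rejected.
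- *The reference slack is positive.* The total slack is at least $\gamma m-C-b\log(1/\eta)$. In iterations $0$ and $1$ we may take $\eta=1/2$, so the trial is accepted. In iteration $2$ it is accepted when we may take $\eta=e^{-\gamma_0p}$, for a small constant $\gamma_0$.

By Lemma 4.1 these cases are exhaustive. Once the decisions are fixed, $F$ is a composition of continuous maps. Under (a) and (b), these maps are Lipschitz and involve only the first block. ∎

Next we show that a small diagonal entry forces a small step, however favorable the other blocks are.

**Lemma 4.4.** *Let $\Theta\in\mathcal D$ have diagonal entries at least $1/C_0$ outside the first block, and let $\eta$ be its smallest diagonal entry in the first block. Write a trial increment as $\Delta=\tau(\Theta_D^{-1}-V)$. Suppose that $\|V\|^2\le C_0^2p$ and $28C_0^2p\eta^2\le1$. If the trial is accepted, then $\tau\le16b\eta^2$.*

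*Proof.* Put $y_i=\sqrt\tau/\theta_{ii}$ and $v=\sqrt\tau\,V$. The ratio of the new to the old $i$-th diagonal entry is $u_i=1+y_i^2-y_iv_{ii}$. Dropping the trace term in (1) and expanding gives

$$
0\le\sigma\le-\tfrac12\sum_iy_i^2+\tfrac12\|v\|^2+\sum_i\log|u_i| .
$$

Now $|u_i|\le1+2y_i^2+v_{ii}^2\le(1+2y_i^2)e^{v_{ii}^2}$. With $\psi(s)=s/2-\log(1+2s)$, we obtain
$$\sum_i\psi(y_i^2)\le\tfrac32\tau C_0^2p.$$
Use $\psi(s)\ge s/4-2$ in the first block and $\psi(s)\ge-2s$ elsewhere. Then

$$
\frac{\tau}{4\eta^2}-2b\le\frac72\tau C_0^2p\le\frac{\tau}{8\eta^2}.\qquad∎
$$

The matrix $V$ vanishes at every off-diagonal position where $\Delta$ does. In general, $|V_{ij}|\le\tfrac12|(S\Theta+\Theta S)_{ij}|+\lambda$. By (8), the bound $\|V\|^2\le Cp$ therefore holds at block diagonal base points with bounded entries.

### 4.4 CONCORD-ISTA

Short steps cannot remove the error that remains in the pair blocks.

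**Lemma 4.5.** *There is an $\varepsilon_0>0$ such that the following holds for small $\nu$ and large $p$. Let $S$ be $\nu$-close with $F(S)\ge e^{-\gamma_0p}$. If ISTA satisfies $Q(\Omega^{(k)})-Q^*\le\varepsilon_0p$, then $k>3$ and $\tau_3+\dots+\tau_{k-1}\ge\gamma$.*

*Proof.* Let $\Omega'$ be $\Omega^{(3)}$ with its first block replaced by the identity. Choose $\zeta$ small. Since $z_3\ne z^*$, replacing every pair block of $\Omega'$ by $z^*$ lowers $Q$ by at least $\gamma_1p$, for some constant $\gamma_1>0$. Hence $Q(\Omega')\ge Q^*+\gamma_1p$.

The entries of $\Omega'$ are bounded, and its diagonal is bounded away from zero. By (8), $Q$ has a subgradient at $\Omega'$ that vanishes outside the blocks. Its norm is at most $C\sqrt p$.

For $k\ge3$, put $T=T_k-T_3$. By Cauchy–Schwarz, (3) and Lemma 3.1,
$$\|\Omega^{(k)}-\Omega^{(3)}\|^2\le T\sum_j\frac{\|\Delta_j\|^2}{\tau_j}\le2p\ell T.$$
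Also $\|\Omega^{(3)}-\Omega'\|\le C$. Convexity now gives

$$
Q(\Omega^{(k)})-Q^*\ge\gamma_1p-C\sqrt p-Cp\sqrt T .
$$

Take $\varepsilon_0=\gamma_1/2$. For large $p$ this rules out $k=3$, and monotonicity rules out $k<3$. ∎

**Theorem 4.6.** *Fix $\lambda,c\in(0,1)$ and $\bar\tau\in(0,1]$. There is an $\varepsilon_0>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0]$ as $p\to\infty$. Over $p\times p$ correlation matrices with smallest eigenvalue at least $(1-\lambda)/2$, CONCORD-ISTA started at $I$ has*

$$
\sup_SN_\varepsilon(S)=e^{\Theta(p)}\quad\text{under (b)},\qquad\sup_SN_\varepsilon(S)=\Theta(p)\quad\text{under (a) and (c)}.
$$

*Under (a), the worst-case total number of line search trials is $\Theta(p^2)$. The lower bounds are attained by matrices whose condition number and number of nonzero entries per row are bounded independently of $p$.*

*Proof.* (i) *Upper bounds.* Lemma 3.1 gives $R^2=O(p)$, so Theorem 3.3 gives the iteration counts. By (6), each line search under (a) makes $O(p)$ trials.

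(ii) *The instance.* By Lemma 4.3, $F(S(r_0))>1/4$ and $F(S(r_1))<0$. By continuity there is an $r$ for which $\eta=F(S(r))$ lies in $[e^{-\gamma_0p},2e^{-\gamma_0p}]$. On $S(r)$, the first block of $\Omega^{(3)}$ has diagonal $\eta$.

(iii) *Rule (b).* Lemma 4.4 gives $\tau_3\le16b\eta^2$, and no later step is larger. By Lemma 4.5,

$$
N_\varepsilon\ge\gamma/\eta^2. \tag{9}
$$

(iv) *Rules (a) and (c).* Since $S(r)$ is exactly block diagonal, so are all iterates. Their pair blocks coincide, and their first block has a constant diagonal $\eta_k$.

The objective is at most $p/2$, and the blocks other than the pairs contribute at least $-C$. So each pair has objective at most $C$, and its diagonal is at least $1/C$. Lemma 3.1 and the eigenvalue bounds give $\|S\Omega^{(k)}\|^2\le Cp$, and hence $\|V\|^2\le Cp$.

Lemma 4.4 therefore applies whenever $\eta_k\le e^{-\gamma_0p/2}$. It gives
$$\tau_k\le16b\eta_k^2,\qquad \eta_{k+1}=\eta_k+\tau_k(1/\eta_k-V_{11})\le C\eta_k.$$
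Since $\eta_3\le2e^{-\gamma_0p}$, this continues for $\lfloor\gamma p\rfloor$ iterations. Each has step at most $16be^{-\gamma_0p}$, so the sum of these steps tends to zero. Lemma 4.5 gives $N_\varepsilon\ge\gamma p$. Under (a), each of these iterations needs at least $\gamma p$ reductions from $\bar\tau$. ∎

### 4.5 CONCORD-FISTA

FISTA evaluates the gradient at $\Theta^{(k)}$, a point that the level set does not control. If $\Theta^{(k)}\notin\mathcal D$, the sufficient descent condition is undefined. There are two natural ways to continue.

- *Absolute values.* Replace $\log\omega_{ii}$ by $\log|\omega_{ii}|$ throughout, as the term $\log|\Omega_D^2|$ in [1] suggests.
- *Restart.* Whenever $\Theta^{(k)}\notin\mathcal D$, replace it by $\Omega^{(k)}$, with or without resetting $\alpha_k$.

Lemmas 4.3 and 4.4 remain valid with absolute values. The pair trial points have positive diagonal because their steps are at most $1$. The slack of the first block is still bounded above. The proof of Lemma 4.4 was written for $\log|u_i|$.

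**Theorem 4.7.** *Fix $\lambda,c\in(0,1)$ and $\bar\tau\in(0,1]$. There are $\nu,\varepsilon_0>0$ such that CONCORD-FISTA started at $I$ behaves as follows for every sufficiently large $p$.*

1. *Under each of the rules (a) and (b), there is an $r$, independent of $p$, such that $\Theta^{(3)}$ has a negative diagonal entry for every correlation matrix entrywise within $\nu$ of $S(r)$.*
2. *Under rule (b), with either continuation, $\sup_{r\in[r_0,r_1]}N_{\varepsilon_0}(S(r))=\infty$. More precisely, for every $k$ there is an $r$ for which the first $k$ iterates are well defined and all have gap greater than $\varepsilon_0p$.*

*Proof.* *Part 1.* Choose $r\in[r_0,r_1]$ with $f(r)=\beta_3/4$. Since $\hat d_2\ge1$, we have $\theta(r)\le-\beta_3/2$. Apply Lemma 4.3 with $\zeta=\beta_3/8$. The last trial is accepted, and the diagonal of the first block of $\Theta^{(3)}$ is at most $\theta(r)+3\zeta<0$.

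*Part 2.* We have $\theta(r_0)>0>\theta(r_1)$. Let $r^\dagger$ be the first zero of $\theta$ after $r_0$. Keep $p$ and $k$ fixed, and let $r\uparrow r^\dagger$.

Since $\theta(r)>0$, we have $f(r)\ge\beta_3/2$. By Lemma 4.3, the first three steps are $t_0,t_1,t_2$. The first block of $\Theta^{(3)}$ has diagonal $\theta(r)$, and its pair blocks lie on $\Gamma$. So $\Theta^{(3)}\in\mathcal D$, and Lemma 4.4 gives
$$\tau_j\le\tau_3\le16b\,\theta(r)^2\longrightarrow0\qquad(j\ge3).$$

In the limit, only momentum moves the iterates. Put $s_j=\beta_3+\beta_3\beta_4+\dots+\beta_3\cdots\beta_j$. The identity $\beta_j\alpha_{j+1}=\alpha_j-1$ gives, by induction,
$$s_j+\beta_3\cdots\beta_j(\alpha_{j+1}-1)=\alpha_3-1<2.$$
With zero steps, the pair blocks would visit the points $z_3+s_j(z_3-z_2)\in\Gamma$. A restart only stops this motion early. The pair gradient is bounded near $\Gamma$. So, by induction on $j$, the distance from the pair blocks of $\Omega^{(j)}$ to $\Gamma$ tends to zero for $3\le j\le k$.

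The restarted run is always well defined. With absolute values, $\Omega^{(4)}-\Theta^{(3)}=O(\theta(r))$. By induction, for $4\le j\le k$ the diagonal of the first block of $\Theta^{(j)}$ tends to $f+s_j(f-\hat d_2)$, evaluated at $r^\dagger$. This limit is negative, because $s_j>\beta_3$, $\theta(r^\dagger)=0$ and $f(r^\dagger)>0$. So no division by zero occurs.

By Lemma 4.1, the compact set $\Gamma\cup\{z_0,z_1,z_2\}$ misses $z^*$. Each pair therefore exceeds its optimal value by at least $\gamma$ in all of the first $k$ iterates. The first block has constant diagonal, so either it or its negative has positive diagonal. The objective with absolute values is even, so this block is not below its optimal value. The total gap is at least $\gamma m$, with $\gamma$ independent of $k$. ∎

For fixed $p$, the family $\{S(r):r\in[r_0,r_1]\}$ is compact. A single $a>0$ bounds the diagonal from below on all of its initial level sets, so $L=a^{-2}+\|S\|_2$ and $R$ are bounded on the family. Part 2 thus contradicts every bound of the form $CLR^2/(k+1)^2$. In particular, the backtracking case of Theorem 3.3 in [1] is false. We make no claim about its constant step case.

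## 5 Sampled data and a numerical example

The matrices in Theorem 4.6 require $r$ to be tuned to exponential precision. This section shows what remains when $S$ is a sample correlation matrix.

### 5.1 Gaussian datasets

Let $S$ be the correlation matrix of $n$ independent draws from $N(0,\Sigma)$, computed with the known mean. We take $\Sigma=S(r)$, so the true graph consists of one clique of bounded size and a matching.

**Theorem 5.1.** *Fix $\lambda,c\in(0,1)$ and $\bar\tau\in(0,1]$. In each part below there are $b$, $\rho$, $r$ and positive constants $\varepsilon_0,\gamma,C$, all independent of $n$ and $p$, such that the statement holds for $\Sigma=S(r)$, all large $p$ and all $n\ge C\log p$.*

1. *CONCORD-ISTA with rule (b), started at $I$, satisfies*
$$\mathbb P\big(N_{\varepsilon_0}\ge t\big)\ge\gamma\sqrt{n/t}\qquad\text{whenever }\max\{n,p\}\le t\le e^{\gamma p}.$$
*In particular, $\mathbb E N_{\varepsilon_0}\ge\gamma e^{\gamma p/2}$ if $n\le e^{\gamma p}$.*
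2. *CONCORD-FISTA with a given rule, (a) or (b), started at $I$, has $\Theta^{(3)}\notin\mathcal D$ with probability at least $1-e^{-\gamma n}$.*

*Proof.* By standard Gaussian concentration, a given sample correlation differs from its population value by more than $\nu$ with probability at most $Ce^{-\gamma n}$. Part 2 follows from Theorem 4.7 and a union bound.

For part 1, let $r\in(r_0,r_1)$ be a zero of $f$.

(i) *Entries outside the first block.* Condition on the first $b$ columns of the data. The other columns are independent of them. The sample correlation between a fixed column and an independent Gaussian column is distributed as one coordinate of a uniform unit vector. So the same concentration bound holds conditionally. With conditional probability at least $1/2$, every entry outside the first block is within $\nu$ of $\Sigma$.

(ii) *The density of the first block.* Let $W$ be the sample covariance matrix of the first $b$ variables, and put $Z=\sqrt n\,(W-E_b(r))$. The Wishart density of $W$ is proportional to

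$$
(\det W)^{-(b+1)/2}\exp\Big\{\frac n2\big[\log\det W-\operatorname{tr}(E_b(r)^{-1}W)\big]\Big\}.
$$

The expression in square brackets is stationary at $W=E_b(r)$. Hence, for large $n$, the density of $Z$ varies by a bounded factor on any fixed ball $\|Z\|\le K$. By Chebyshev's inequality, such a ball has probability at least $1/2$ for some constant $K\ge2$. So the density of $Z$ is at least $\gamma$ on $\|Z\|\le2$.

(iii) *The probability of a small diagonal entry.* Regard $\widetilde F(Z)=\sqrt n\,F$ as a function of $Z$. By Lemma 4.3 it is $C$-Lipschitz on $\|Z\|\le2$. Let $U$ be the positive multiple of $\mathbf 1\mathbf 1^T-I_b$ with unit norm. Since $f(r)=0$ and $f'(r)<0$, we have

$$
\widetilde F(Z'-U)\ge\gamma,\qquad\widetilde F(Z'+U)\le-\gamma
$$

for all $Z'\perp U$ in a small fixed ball.

Suppose $\eta\sqrt n$ is smaller than a suitable constant. On each segment from $Z'-U$ to $Z'+U$, the Lipschitz function $\widetilde F$ takes values in $[\eta\sqrt n,2\eta\sqrt n]$ on a set of length at least $\eta\sqrt n/C$. By Fubini's theorem and (i),
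$$\mathbb P\big(S\text{ is }\nu\text{-close and }F(S)\in[\eta,2\eta]\big)\ge\gamma\eta\sqrt n .$$

(iv) *Conclusion.* Take $\eta=\gamma_2/\sqrt t$ for a small constant $\gamma_2$. For $t$ in the stated range, $\eta\sqrt n$ and $p\eta^2$ are small, and $\eta\ge e^{-\gamma_0p}$. On the event in (iii), Lemmas 4.3–4.5 give (9). Hence $N_{\varepsilon_0}\ge t$ if $\gamma_2$ is small enough. The bound on the mean follows by taking $t=e^{\gamma p}$. ∎

### 5.2 A numerical example

The following rounded values come from evaluating (1) and (7) directly. They indicate the size of the constants and are not used in any proof.

Take ISTA with rule (b), $\lambda=0.1$, $\bar\tau=1$ and $c=1/2$. To get a larger margin we use $\rho=0.9$, outside the range chosen in Lemma 4.1. The reference steps all equal $1/2$, and the slacks per pair are about $0.160$, $0.108$ and $0.070$.

For $b=10$ we find $f(0.74)\approx0.052$ and $f(0.75)\approx-0.021$. At a point of this interval with $f=\eta>0$, the three slacks of the first block exceed $-30$, $-170$ and $-1300-10\log(1/\eta)$. With $25{,}000$ pairs, the line search therefore accepts a third iterate with $\eta=10^{-10}$. All later steps are at most of order $10^{-20}$, although the condition number of $S$ is below $80$.

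## 6 Conclusion

The exponential constant in the analysis of CONCORD-ISTA cannot be removed when step sizes are inherited, even for sparse and well-conditioned correlation matrices. Resetting the step, or using the Barzilai–Borwein rule, reduces the worst case to $\Theta(p)$ at fixed accuracy per variable when the smallest eigenvalue is at least $(1-\lambda)/2$. For CONCORD-FISTA with inherited steps, the level set constants give no rate under either continuation considered here. These effects come from placing the logarithm in the smooth part of the objective, which supports the alternative splitting of [6].

Our results concern exact arithmetic, with no artificial floor on the diagonal. We have not determined the constant in the exponent of $e^{\Theta(p)}$, nor whether the tail exponent $1/2$ in Theorem 5.1 is sharp.
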